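# The Exact Price of Reducing Dueling Bandits to Cardinal Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Ailon, Karnin and Joachims turn a stochastic bandit algorithm into a dueling bandit algorithm at the cost of at most a logarithmic factor in regret. Their argument needs the algorithm to tolerate shifts and a rescaling of its rewards. We determine, up to universal constants, what can be achieved without this requirement. Under the linear link, a class of utility functions with bounded cardinal regret can force dueling regret $T^{3/5}$, and a class with cardinal regret $\sqrt T$ can force $T^{3/4}$. These lower bounds hold for all algorithms and are instances of one formula covering every cardinal regret profile. A new black-box reduction, **Anchor**, attains the formula with no logarithmic loss.

## 1 Introduction

A user who chooses between two items reveals something about the difference of their utilities. A user who rates an item also reveals its position on an absolute scale. The best item does not depend on the origin of that scale, so one might expect the extra information to be worth little.

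We study its worth in the **Utility-Based Dueling Bandits (UBDB)** problem of Ailon, Karnin and Joachims [1]. An unknown function $\mu:X\to[0,1]$ gives the expected utilities of the arms. In round $t$ the learner presents a pair $(x_t,y_t)$, earns their average utility, and sees only a bit $b_t$ with

$$\Pr[b_t=1\mid x_t,y_t]=\frac{1+\mu(y_t)-\mu(x_t)}2. \tag{1.1}$$

In the cardinal Multi-Armed Bandit (MAB) problem, the learner instead pulls one arm $y$ and sees a reward with mean $\mu(y)$.

The reduction **Doubler** [1, Theorem 3.1] is designed to carry results on structured MAB problems over to UBDB. It loses a factor $O(\log T)$ for polylogarithmic regret and $O(1)$ for polynomial regret. However, its black box receives rewards with means $(1+\mu(y)-c)/2$, where $c$ is the unknown mean utility of the left arm. The MAB guarantee must therefore cover these transformed functions. This is harmless for the unstructured and affine classes treated in [1]. We ask what survives when the guarantee covers only the class to which $\mu$ belongs.

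**Main results.** Suppose a class admits cardinal regret at most $B(n)$ after $n$ pulls, for all $n$. We prove that the worst-case optimal dueling regret over such classes is

$$\Theta\!\left(T\,\frac{B(n)}n\right),\qquad\text{where } n \text{ is determined by}\quad n^{\kappa}+\frac{n^{5/2}}{B(n)^2}\asymp T.$$

Here $\kappa=2$ in the model of [1]. If utilities are confined to $[1/4,3/4]$, then $\kappa=3/2$. Some special cases:

| Cardinal regret | Dueling regret, range $[0,1]$ | Dueling regret, range $[1/4,3/4]$ |
|---|---|---|
| $1$ | $T^{3/5}$ | $T^{3/5}$ |
| $\log^\alpha T$ | $T^{3/5}\log^{\alpha/5}T$ | $T^{3/5}\log^{\alpha/5}T$ |
| $\sqrt T$ | $T^{3/4}$ | $T^{2/3}$ |
| $T^a$ | $T^{\max\{\frac{3-2a}{5-4a},\frac{1+a}2\}}$ | $T^{\max\{\frac{3-2a}{5-4a},\frac{1+2a}3\}}$ |

The lower bound (Section 3) applies to algorithms that know both the class and the horizon. The matching reduction (Section 4) knows neither, and uses only the black box and $B$. Thus the guarantee of Doubler cannot be extended to arbitrary classes by any method, although sublinear regret always transfers.

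**Contributions in relation to previous work.** For finitely many unstructured arms, Zimmert and Seldin [12] and Saha and Gaillard [10] obtain logarithmic regret by running the Sparring reduction of [1] with Tsallis-INF. For general classes, the closest work is that of Wang, Liu and Jin [11]. They observe that comparisons determine rewards only up to a constant, enlarge the class by an offset, and give a reduction whose cost depends on the eluder dimension of the enlarged class. Ben Yahmed, Abeille and Calauzènes [4] bound dueling regret through an eluder-type dimension of the class of differences, with rates comparable to the eluder bounds for cardinal feedback. These results are stated in terms of complexity measures. We compare the optimal regrets themselves, and we know of no earlier tight comparison of this kind.

Several of our ingredients have precedents. Knowledge of absolute reward values can give bounded regret [5, 9]. Hiding directions to the best arm in the values of other arms is a familiar device in structured bandits [2]. Simulating one coin from another is the Bernoulli factory problem [7, 8], and we use the Bernoulli race of Dughmi et al. [6], who applied factories to reductions in mechanism design. From Doubler we take the idea of using one epoch's output as the next epoch's left arm.

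## 2 Definitions

Arm sets are countable, and algorithms may be randomized. Write $\Delta(x)=\sup_y\mu(y)-\mu(x)$. The expected MAB regret is $\mathbb E\sum_t\Delta(y_t)$, and the expected UBDB regret is $\mathbb E\sum_t(\Delta(x_t)+\Delta(y_t))/2$. The *sign* of a duel is $2b_t-1$. Its conditional mean is $\mu(y_t)-\mu(x_t)$.

As in [1], a Singleton Bandit Machine (SBM) is a MAB algorithm accessed through three operations: reset starts a fresh run, advance returns an arm, and feedback supplies that arm's reward.

**Definition 2.1.** A *profile* is a nondecreasing function $B$ on the positive integers such that $B(1)=1$ and $\varepsilon(n):=B(n)/n$ is nonincreasing. A class $\mathcal F\subseteq[0,1]^X$ is *$B$-learnable* if some SBM, given Bernoulli rewards, has expected regret at most $B(n)$ for every $n$ and every $\mu\in\mathcal F$.

A bound such as $C\sqrt n$ enters as $\min\{n,C\sqrt n\}$. By randomized rounding, an SBM for Bernoulli rewards handles all reward distributions on $[0,1]$.

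We treat the *full range* $[0,1]$, with $\kappa=2$, and the *interior range* $[1/4,3/4]$, with $\kappa=3/2$. Define

$$L(n)=n^\kappa+\frac{\sqrt n}{\varepsilon(n)^2},\qquad n_T=\min\{n\in\{1,2,4,\dots\}:L(n)\ge T\},\qquad \Phi(T)=T\varepsilon(n_T).$$

Constants in $O(\cdot)$ and $\Omega(\cdot)$ are universal unless stated otherwise.

### 2.1 Two Classical Tools: A Short Review

**Lemma 2.2** (Audibert and Bubeck [3]). *For $M\ge2$ arms with rewards in $[0,1]$ and a known horizon $N\ge M$, the MOSS policy has expected regret at most $49\sqrt{MN}$.*

**Lemma 2.3** (Huber [7, Theorem 1]). *Fix $C>1$ and $\zeta\in(0,1)$. There is a procedure that, given independent coins of unknown mean $p$ with $Cp\le1-\zeta$, returns a coin of mean $Cp$ using at most $9.5\,C/\zeta$ flips in expectation.*

## 3 UBDB Lower Bound for Structured $X$

Ratings have two advantages over duels. First, $n$ ratings distinguish about $\sqrt n$ possible values of a common offset, which duels cannot see. Second, ratings have small variance near the ends of the scale. We build one class for each advantage from a common template.

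The arms are an idle arm $o$ and the nodes of $K$ complete $4$-ary trees of depth $J$, with roots at depth $0$. Fix an amplitude $\eta>0$. For a leaf $\omega$, let $w_\omega$ equal $\eta2^{j-J}$ at the depth-$j$ node on the path from its root to $\omega$, and $0$ at all other arms. The class consists of the functions

$$\mu_\omega=\ell_i+w_\omega,$$

where the *floor* $\ell_i$ depends on the tree $i$ containing $\omega$. The best arm is $\omega$, and every other gap lies in $[\eta/2,\eta]$. A node at depth $j$ lies on a fraction $1/(K4^j)$ of the paths, so every arm $x$ satisfies

$$\operatorname{avg}_\omega w_\omega(x)^2\le v:=\frac{\eta^2}{K4^J}. \tag{3.1}$$

Hence no depth offers the dueling learner a shortcut. Given $n$, we set the parameters in two ways.

- **The trail class**, defined when $B(n)\ge8$. Take $K=1$, floor $0$, $\eta=\varepsilon(n)/2$, and $B(n)/8<2^J\le B(n)/4$. Here a single nonzero rating certifies that a node is on the path.
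- **The address class.** Take $K=4\lceil\sqrt n\rceil$, $\delta=1/(24K)$, and $\ell_i=3/8+3\delta i$ for $0\le i<K$. Put $\eta_0=\varepsilon(n)/C_0$ for a large universal constant $C_0\ge4$. If $\eta_0<\delta$, take $J=0$ and $\eta=\eta_0$. Otherwise take $\eta=2^J\delta$, with $J$ maximal subject to $\eta\le\eta_0$. Here the floor identifies the tree.

**Theorem 3.1.** *For either range, every profile $B$ and every $T$, there is a finite $B$-learnable class in that range on which every UBDB algorithm has worst-case expected regret $\Omega(\Phi(T))$ at time $T$. This holds even if round $t$ is charged only $\min\{\Delta(x_t),\Delta(y_t)\}$.*

The proof is in Appendix A. The separation also occurs for classes that do not depend on the horizon (Appendix B).

**Theorem 3.2.** *Fix a range and $a\in[0,1)$, and let $\beta=1-(1-a)/\max\{\kappa,5/2-2a\}$. There is a countable class in that range on which one SBM has regret $O(n^a+\log^3(2n))$ for all $n$, while the minimax UBDB regret is $\Omega(T^\beta)$ for all $T$. The constants may depend on $a$.*

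## 4 UBDB Strategy for Arbitrary Classes

Fix a left arm $z$ and let $c=\mu(z)$. Duels $(z,y)$ produce signs of mean $\mu(y)-c$. Given a guess $g$ for $c$, the following lemma converts them into imitation ratings. It is proved in Appendix C.

**Lemma 4.1.** *Suppose we have independent signs of unknown mean $\theta$ and a number $g\in[0,1]$. Let $m=\theta+g$, and let $[m]$ be its projection onto $[0,1]$.*

*(a) For every integer $h\ge1$, there is a procedure that uses at most $4h$ signs in expectation and returns a bit whose mean $f$ satisfies*

$$|f-[m]|\le h^{-1}\exp\!\big(-\tfrac h2\min\{|m|,|1-m|\}\big).$$

*(b) There is a procedure that, whenever $m\in[1/8,7/8]$, returns a bit of mean $m$ using $O(1)$ signs in expectation.*

At distance $d$ from the ends of the scale, imitating $n$ ratings takes about $n/d$ duels and a guess accurate to $\sqrt{d/n}$. We may need $d$ as small as $1/n$. Trying all guesses at that precision would take about $n^3$ duels, whereas Theorem 3.1 suggests $n^2$.

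The saving comes from the way an imitation fails. If an accurate guess fails at scale $d$, the SBM must often be requesting arms within $d$ of $0$ or $1$. Comparing one such arm with $z$ places $c$ within $O(d)$ of one of two known values, which we call *anchors*. At the next scale, only about $\sqrt{nd}$ guesses remain.

The algorithm below is for the full range. The constants $A_1,A_2,A_3$ are large universal integers, chosen in that order.

---

**Algorithm 1 (Anchor).** Input: an SBM $S$ and a profile $B$.

Choose any arm $z$. For $n=1,2,4,\dots$, run the following epoch.

1. Set the anchors to $0$ and $1$, and the candidate list to $(z)$.
2. For $\lambda=1+\log_2n,\dots,2,1$, put $r=2^{\lambda-1}$ and $d=r/n$, and do the following.
   - Run $\lambda$ blocks of $\lceil A_1\sqrt r\rceil$ trials (Algorithm 2). For each trial, draw a fresh guess $g$ by picking an anchor uniformly, adding a uniform number from $[-5d,5d]$, and projecting onto $[0,1]$.
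   - Append the outputs of the first block to the candidate list.
   - If probes were recorded at this scale, let $\theta_{\min}$ and $\theta_{\max}$ be their smallest and largest values. Replace the anchors by $-\theta_{\min}$ and $1-\theta_{\max}$.
3. Run MOSS on the $M$ candidates for $\lceil M/\varepsilon(n)^2\rceil$ rounds. Answer each request $y$ with the bit from a duel $(z,y)$.
4. If necessary, play $(z,z)$ until the epoch has lasted at least $L(n)$ rounds.
5. Replace $z$ by the right arm of a uniformly random round of step 3.

**Algorithm 2 (one trial).** Put $h=400\lambda/d$, $H=A_3n\lambda/d$ and $W=A_3(B(n)\lambda/d+\sqrt H)$.

1. Reset $S$. For $t=1,\dots,n$:
   - Set $y_t\leftarrow\operatorname{advance}(S)$.
   - With probability $d$, *probe* $y_t$: play $(z,y_t)$ for $A_2\lambda/d^2$ rounds and record the average sign.
   - Apply Lemma 4.1(a) with $g$ and $h$ to fresh duels $(z,y_t)$, and feed the resulting bit to $S$.
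2. Return $y_t$ for a uniformly random $t\in\{1,\dots,n\}$.

Abort and return $z$ as soon as the trial has used $H$ duels or the sum of their signs is at most $-W$.

---

For the interior range, use only the scale $d=1$, $r=n$. Replace $\lambda$ by $1$, omit the probes, and use Lemma 4.1(b).

**Theorem 4.2.** *Let $\mathcal F$ be a class in either range that is $B$-learnable by $S$. For every $\mu\in\mathcal F$ and every $T$, the expected regret of Anchor is $O(\Phi(T))$.*

The proof is in Appendix D. Together with Theorem 3.1, it gives the formula and the table in the introduction.

**Corollary 4.3.** *In either range, the supremum over $B$-learnable classes of the minimax UBDB regret at time $T$ is $\Theta(\Phi(T))$. In particular, $B(n)=o(n)$ implies dueling regret $o(T)$.*

## 5 Notes

**Choice-Based Regret:** With deterministic utilities, the chosen arm is no better than the better arm of the pair. Theorem 3.1 therefore also applies to the choice-based regret of [1].

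**Logit Link:** The lower bounds use only that the link is a $1/2$-Lipschitz function of the utility difference, equal to $1/2$ at zero. With deterministic utilities, they also hold for the logit link.

## 6 Future work

Anchor takes the profile $B$ as input, and we do not know the cost of adapting to an unknown profile. Our hard classes are not convex, so the price of dueling feedback for convex classes also remains to be determined.

## A Proof of Theorem 3.1

We begin with a standard change-of-measure argument. The function $\nu$ is zero in this appendix and is needed only in Appendix B.

**Lemma A.1.** *Let $\omega$ range over a finite set of at least four arms, and let $\mu_\omega=\ell_\omega+\nu+w_\omega$. Here $\ell_\omega$ is a constant, $\nu$ is a function independent of $\omega$, and $w_\omega\ge0$. Assume that:*

- *$\nu$ and each $\mu_\omega$ vary by at most $1/2$;*
- *under $\mu_\omega$, every arm other than $\omega$ has gap at least $\eta/2$;*
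- *$\operatorname{avg}_\omega w_\omega(x)^2\le v$ for all $x$.*

*Then for every algorithm there is an $\omega$ with*

$$\mathbb E_\omega\sum_{t\le T}\min\{\Delta(x_t),\Delta(y_t)\}\ge\frac\eta8\min\Big\{T,\frac1{24v}\Big\}.$$

*Proof.* Let $P_\omega$ be the law of the interaction under $\mu_\omega$, and $P_0$ its law with $\nu$ in place of $\mu$ in (1.1). For a duel $(x,y)$, let $p$ and $q$ be the winning probabilities under $P_0$ and $P_\omega$. Since $q\in[1/4,3/4]$,

$$\mathrm{kl}(p,q)\le\frac{(p-q)^2}{q(1-q)}\le\frac43\big(w_\omega(x)^2+w_\omega(y)^2\big).$$

Suppose $t-1\le1/(24v)$. By the chain rule, the divergence $\mathrm{KL}(P_0,P_\omega)$ for the history up to the choice of $(x_t,y_t)$ averages to at most $8v(t-1)/3\le1/9$. By Pinsker's and Jensen's inequalities, the average total variation distance is below $1/4$.

Also $\operatorname{avg}_\omega P_0[\omega\in\{x_t,y_t\}]\le1/2$. Hence $\operatorname{avg}_\omega P_\omega[\omega\notin\{x_t,y_t\}]\ge1/4$, and round $t$ contributes at least $\eta/8$ on average. Sum over these $t$. ∎

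To check learnability, we use the following consequence of Definition 2.1:

$$\varepsilon(n)\min\{m,n\}\le B(m)\qquad\text{for all }m,n. \tag{A.1}$$

**The trail class is $B$-learnable.** Start at the root. Cycle through the four children of the current node until one gives reward $1$, and move to it. On reaching a leaf, stay there. Nodes off the path never give reward $1$, so this leaf is $\omega$. The expected time to reach it is at most

$$\sum_{j=1}^J\frac{4\cdot2^{J-j}}\eta\le\frac{4\cdot 2^J}{\eta}\le2n.$$

The regret at time $m$ is thus at most $\eta\min\{m,2n\}\le B(m)$.

**The address class is $B$-learnable.** Repeat the following cycle with fresh samples.

*Search.* Pull $o$ for $\lceil2/\delta^2\rceil$ rounds and select the tree whose floor is nearest the sample mean. For $j=1,\dots,J$, pull each child of the current node $\lceil8j4^{-j}\delta^{-2}\rceil$ times and move to the empirically best child.

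The correct child at depth $j$ has an advantage of $2^j\delta$. By Hoeffding's inequality, the search misses $\omega$ with probability at most $2e^{-4}+4\sum_{j\ge1}e^{-4j}<1/4$. Since $2^J\delta\le1$, it uses $O(\delta^{-2}+J)=O(n)$ pulls.

*Check.* Suppose the search returns a leaf $\omega'$ in tree $i'$. Pull it repeatedly, and let $Z_t$ be the sum of the first $t$ rewards minus $t(\ell_{i'}+\eta)$. End the cycle when $|Z_t|\ge\delta t/2+1/\delta$.

If $\omega'=\omega$, then $\exp(\pm4\delta Z_t-2\delta^2t)$ are supermartingales by Hoeffding's lemma. The maximal inequality shows that the check ever ends with probability at most $2e^{-4}<1/4$.

If $\omega'\ne\omega$ and $\omega$ lies in tree $i$, the drift of $Z_t$ has absolute value $|\eta+3\delta(i'-i)|$. This is at least $\delta$, for the following reasons.

- If $\eta<\delta$, then $J=0$, so $i'\ne i$.
- Otherwise $\eta=2^J\delta$, and $3$ does not divide $2^J$.

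One of the walks $\pm Z_t-\delta t/2$ therefore has drift at least $\delta/2$ and increments at most $1$. By Wald's identity, the check lasts at most $2(1+1/\delta)/\delta=O(n)$ rounds in expectation.

Each cycle thus makes $O(n)$ suboptimal pulls in expectation and settles on $\omega$ forever with probability at least $1/2$. The expected total number of suboptimal pulls is $O(n)$, with a constant independent of $C_0$. Choose $C_0$ at least that constant. The regret at time $m$ is then at most $\eta\min\{m,C_0n\}\le B(m)$, by (A.1).

**Conclusion.** Both classes satisfy the hypotheses of Lemma A.1 with $\eta=\Omega(\varepsilon(n))$. The address class lies in $[3/8,3/4]$. By (3.1),

$$\frac1{v_{\rm trail}}\ge\frac{n^2}{16},\qquad \frac1{v_{\rm address}}=\frac K{\min\{\eta_0,\delta\}^2}\ge n^{3/2}+\frac{\sqrt n}{\varepsilon(n)^2}. \tag{A.2}$$

Take $n=n_T$. In the interior range, use the address class. In the full range, use the trail class if $B(n)\ge8$ and $n^2\ge L(n)/2$. If either condition fails, then $\sqrt n/\varepsilon(n)^2\ge L(n)/65$, and we use the address class. In every case $1/v\ge T/65$, and Lemma A.1 gives regret $\Omega(T\varepsilon(n_T))$. ∎

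## B Proof of Theorem 3.2

Let $B(n)=n^a$, so that $\Phi(T)\asymp T^\beta$. If $\kappa=2$ and $a>1/4$, let $\mathcal G_k$ be the trail class for $n=2^k$, for all $k$ with $B(2^k)\ge8$. Otherwise let $\mathcal G_k$ be the address class for $n=2^k$, for all $k\ge0$. In both cases (A.2) gives $1/v=\Omega(L(2^k))$. Write $\eta_k$ for the amplitude.

The new arm set consists of disjoint copies of all the forests, one idle arm $o$, and *flags* $s_0,s_1,\dots$. Extend each $\mu\in\mathcal G_k$ by its floor to all new arms except $s_k$. Give $s_k$ utility $\eta_k/2$ in the trail case, and the floor minus $1/8$ in the address case. Our class is the union of the extended classes.

For the lower bound, apply Lemma A.1 to $\mathcal G_k$ with $2^k=n_T$, letting $\nu$ be the offset at $s_k$. For the finitely many $T$ where this class is undefined, use the first available class. It remains to describe the SBM.

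**Trail case.** Pull $s_j$ with probability proportional to $(j+1)^{-2}$ until a reward $1$ appears. This identifies $k$ without error. Then run the SBM for $\mathcal G_k$.

The expected wait is $O((k+1)^2/\eta_k)$, so its regret by time $m$ is $O(\min\{(k+1)^2,\eta_km\})$. This is $O(B(m))$ if $m\le2^k$, and $O(\log^2(2m))$ otherwise.

**Address case.** Use phases of length $2^i$ for $i\ge0$. In phase $i$, pull each of $o,s_0,\dots,s_i$ for $C(i+1)$ rounds, stopping early if the phase ends. If exactly one flag has a sample mean at least $1/16$ below that of $o$, run a fresh SBM for its class for the rest of the phase. Otherwise pull $o$.

For large $C$, a completed test is correct with probability at least $1-2^{-i}$: it selects $k$ when $k\le i$, and no flag when $k>i$. In the latter case $\Delta(o)=\eta_k\le\varepsilon(2^i)$. Phase $i$ therefore costs $O((i+1)^2+B(2^i))$. Summing over phases proves the claim. ∎

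## C Proof of Lemma 4.1

**(a)** Consider a walk $S_k$ from $0$ with independent $\pm1$ steps of mean $u\in(-1,1]$. An *excursion* runs until the first $k\ge1$ with $S_k\le0$ or $S_k=h$, and it *succeeds* in the second case. By the gambler's ruin formula, its success probability is

$$\psi(u)=\frac{u}{1-\left(\frac{1-u}{1+u}\right)^h},\qquad\psi(0)=\frac1{2h}.$$

Write $u^+=\max\{u,0\}$. With limits understood at $u=0$ and $u=1$,

$$0\le\psi(u)-u^+=\frac{|u|}{\left(\frac{1+|u|}{1-|u|}\right)^h-1}\le\frac{|u|}{e^{2h|u|}-1}\le\frac{e^{-h|u|}}{2h}. \tag{C.1}$$

The expected length of an excursion is at most

$$1+\sum_{j=1}^{h-1}\sum_{k\ge1}\Pr[S_1,\dots,S_k>0,\ S_k=j].$$

Reversing the first $k$ steps turns the event in brackets into the event that $j$ is first reached at time $k$. Each inner sum is thus at most $1$, and the expected length is at most $h$.

An equal mixture of an input sign and a private sign of mean $g$ has mean $m/2$. An equal mixture of a negated input sign and a private sign of mean $1-g$ has mean $(1-m)/2$. Call these step distributions type $1$ and type $0$. Repeatedly pick a type uniformly and run an excursion of that type. Output the type of the first success.

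Put $u_1=m^+/2$ and $u_0=(1-m)^+/2$. Then $u_0+u_1\ge1/2$ and $u_1/(u_0+u_1)=[m]$. By (C.1), type $i$ succeeds with probability $u_i+\rho_i$, where

$$0\le\rho_i\le(2h)^{-1}\exp\!\big(-\tfrac h2\min\{|m|,|1-m|\}\big).$$

Each attempt succeeds with probability at least $1/4$, so at most $4h$ signs are used in expectation. Finally,

$$|f-[m]|=\frac{|\rho_1(1-[m])-\rho_0[m]|}{u_0+u_1+\rho_0+\rho_1}\le2\max\{\rho_0,\rho_1\}.$$

**(b)** Mix the input coin, of mean $(1+\theta)/2$, equally with a private coin of mean $1/4+g/2$. The result has mean $3/8+m/4$. Complement it and multiply by $8/5$ using Lemma 2.3, obtaining mean $1-2m/5\le19/20$. Complement again and multiply by $5/2$, obtaining mean $m\le7/8$. By Wald's identity, the composition has constant expected cost. ∎

## D Proof of Theorem 4.2

Fix an epoch $n$ and condition on its left arm $z$. Write $c=\mu(z)$, $B=B(n)$, $\varepsilon=\varepsilon(n)$ and $\gamma=1/400$. We treat the full range first.

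### D.1 One trial

At scale $d$, call an arm $y$ *extreme* if $\min\{\mu(y),1-\mu(y)\}\le d$. For a run $y_1,\dots,y_n$ of $S$, let $\sigma$ be the largest $t\le n$ such that at most $1/d$ of $y_1,\dots,y_t$ are extreme. Note that $1/d$ is an integer. Let

$$E=\Big\{\sum_{t\le\sigma}\Delta(y_t)\le2B\Big\}.$$

In a *reference run*, $S$ receives true Bernoulli ratings. There $\Pr[E]\ge1/2$, by Markov's inequality. Call the scale *calm* if $\Pr[E,\ \sigma=n]\ge1/4$ in the reference run. At every other scale, $\Pr[E,\ \sigma<n]\ge1/4$. The last scale, $d=1/n$, is always calm.

At a calm scale, a trial *succeeds* if it returns an arm with gap at most $4\varepsilon$. At any other scale, it succeeds if it records a probe of an extreme arm.

**Lemma D.1.** *If $|g-c|\le\gamma d/\sqrt r$, the trial succeeds with probability at least $1/32$.*

*Proof.* We first analyze the trial without its abort rule.

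*Step 1: the imitation is faithful.* The SBM receives Bernoulli rewards with some means $f(y)$. In Lemma 4.1(a), we have $m=\mu(y)+g-c$, so $|[m]-\mu(y)|\le\gamma d/\sqrt r$. The error of the procedure is always at most $1/h\le\gamma d$. If $y$ is not extreme, then $\min\{|m|,|1-m|\}\ge d/2$, and the error is at most $\gamma de^{-100\lambda}\le\gamma d/\sqrt r$. Hence

$$|f(y)-\mu(y)|\le\begin{cases}2\gamma d&\text{if $y$ is extreme},\\ 2\gamma d/\sqrt r&\text{otherwise.}\end{cases}$$

Write $\mathrm{Hel}(P,Q)=\sum(\sqrt P-\sqrt Q)^2$. For Bernoulli laws with means $p$ and $q$, this is at most both $2|p-q|$ and $(p-q)^2/(p(1-p))$. The discrepancy of one reward is therefore at most $4\gamma d$ for an extreme arm, and at most $8\gamma^2/n$ for any other arm.

Fix the internal randomness of $S$, making it a binary decision tree. Cut the tree at depth $n$, and at each node that requests an extreme arm for the $(1/d+1)$-th time. The leaves determine $(y_1,\dots,y_\sigma)$. Along every path, the discrepancies sum to at most $4\gamma+8\gamma^2$.

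In any such tree with path sums at most $s$, the two leaf distributions satisfy $\mathrm{Hel}\le s$. This follows by induction on depth, using the affinity $\sum\sqrt{PQ}=1-\mathrm{Hel}/2$. If the root has discrepancy $s_0$, the affinity is at least $(1-s_0/2)(1-(s-s_0)/2)\ge1-s/2$.

So the law of $(y_1,\dots,y_\sigma)$ is within total variation distance $\sqrt{4\gamma+8\gamma^2}<1/8$ of its reference law.

*Step 2: success without aborts.* At a calm scale, $E\cap\{\sigma=n\}$ now has probability at least $1/8$. On this event, at least half of the requests have gap at most $4\varepsilon$.

At any other scale, $E\cap\{\sigma<n\}$ has probability at least $1/8$. On this event, exactly $1/d$ of the first $\sigma$ requests are extreme. The decisions to probe are independent of the run of $S$, so one of these requests is probed with probability $1-(1-d)^{1/d}\ge1/2$.

In both cases, with probability at least $1/16$, the event $E$ holds and the trial succeeds using only its first $\sigma$ steps.

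*Step 3: aborts are unlikely.* Let $D_t$ be the number of duels in step $t$. Given the past and $y_t$, its expectation is at most $4h+A_2\lambda/d=C_1\lambda/d$, where $C_1=1600+A_2$.

Let $\sigma'$ be the largest $t\le n$ with $\sum_{s\le t}\Delta(y_s)\le2B$. The event $\{t\le\sigma'\}$ is determined by $y_1,\dots,y_t$, and $\sigma\le\sigma'$ on $E$. Markov's inequality gives

$$\Pr\Big[\sum_{t\le n}D_t\ge H\Big]\le\frac{C_1}{A_3},\qquad \Pr\Big[\sum_{t\le\sigma'}D_t\Delta(y_t)\ge\frac{A_3B\lambda}d\Big]\le\frac{2C_1}{A_3}.$$

The signs minus their conditional means are martingale differences of variance at most $1$. By the Kolmogorov–Doob inequality, their partial sums reach $-A_3\sqrt H$ within the first $H$ duels with probability at most $A_3^{-2}$.

The sign of a duel $(z,y)$ has mean $\mu(y)-c\ge-\Delta(y)$. Outside the three events above, the abort rule therefore does not fire during the first $\sigma'$ steps. Choose $A_3$ so that $3C_1/A_3+A_3^{-2}\le1/32$, and subtract this from the probability in Step 2. ∎

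### D.2 The candidate list

**Lemma D.2.** *With probability at least $3/4$, some candidate has gap at most $4\varepsilon$.*

*Proof.* Call the anchors *valid* at scale $d$ if one of them is within $4d$ of $c$. They are valid at $d=1$. Given valid anchors, a guess meets the hypothesis of Lemma D.1 with probability at least $\gamma/(10\sqrt r)$. The trials at that scale are conditionally independent. For large $A_1$, one block contains no success with probability at most $1/16$, and all $\lambda$ blocks contain none with probability at most $16^{-\lambda}$.

Call a probe of $y$ *accurate* if it is within $d$ of $\mu(y)-c$. A trial starts at most $nd=r$ probes in expectation. By Hoeffding's inequality, the probability that an inaccurate probe is recorded at this scale is at most

$$\lambda\lceil A_1\sqrt r\rceil\cdot r\cdot2e^{-A_2\lambda/2}\le16^{-\lambda},$$

for large $A_2$, because $r=2^{\lambda-1}$.

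Suppose all recorded probes at scale $d$ are accurate and one of them concerns an extreme arm. If that arm has utility at most $d$, then $\theta_{\min}+c\in[-d,2d]$, since all utilities are nonnegative. If it has utility at least $1-d$, then likewise $\theta_{\max}+c\in[1-2d,1+d]$. Either way, a new anchor is within $2d$ of $c$, so the anchors are valid at scale $d/2$.

The anchors are therefore valid at the first calm scale, except with probability at most $2\sum_{\lambda\ge1}16^{-\lambda}=2/15$. The first block at that scale then fails with probability at most $1/16$. These two probabilities sum to less than $1/4$. ∎

### D.3 The cost of an epoch

A duel $(z,y)$ has regret $\Delta(z)-(\mu(y)-c)/2$. The sum of the signs in a trial is always at least $-W-1$, and a trial has at most $H$ duels. By optional stopping, its expected regret is at most

$$H\Delta(z)+(W+1)/2.$$

This bound holds for every guess, regardless of how $S$ behaves on incorrect inputs.

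Scale $\lambda$ has $O(\lambda\sqrt r)$ trials, with $H=O(\lambda n^2/r)$ and $W=O(\lambda nB/r+n\sqrt{\lambda/r})$. Since $\sum_\lambda\lambda^2r^{-1/2}=O(1)$, summing over all trials gives

$$\sum H=O(n^2),\qquad\sum(W+1)=O\big(nB+n\log^{5/2}(2n)\big).$$

The second quantity is $O(\varepsilon L(n))$, because $\varepsilon L(n)=nB+n^{3/2}/B\ge2n^{5/4}$. The number of candidates is $M=1+\sum_\lambda\lceil A_1\sqrt r\rceil=O(\sqrt n)$.

*The interior range.* Declare no arm extreme, so that the single scale is calm. If $|g-c|\le\gamma/\sqrt n$, Lemma 4.1(b) gives $f(y)=\mu(y)+g-c$ at expected cost $C_1=O(1)$. Each reward has discrepancy at most $8\gamma^2/n$, so Lemmas D.1 and D.2 hold by the same proofs. Again $M=O(\sqrt n)$. Now $\sum H=O(n^{3/2})$ and $\sum(W+1)=O(\sqrt nB+n)$. The latter is $O(\varepsilon L(n))$, because $\varepsilon L(n)=\sqrt nB+n^{3/2}/B\ge2n$.

In both ranges, the MOSS stage lasts $O(\sqrt n/\varepsilon^2)$ rounds. Its reward means are $(1+\mu(y)-c)/2$. By Lemma 2.2, the expected average gap of its requests exceeds the smallest candidate gap by at most $98\varepsilon$. The list includes $z$, so the entire epoch has expected regret

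$$O\big(L(n)(\Delta(z)+\varepsilon)\big). \tag{D.1}$$

By Lemma D.2, the next left arm $z'$ satisfies

$$\mathbb E[\Delta(z')\mid z]\le\Delta(z)/4+102\,\varepsilon. \tag{D.2}$$

### D.4 Summing over epochs

Let $z_n$ be the left arm in epoch $n$. We have $\Delta(z_1)\le1=\varepsilon(1)$ and $\varepsilon(n)\le2\varepsilon(2n)$. Induction on (D.2) gives $\mathbb E\Delta(z_n)\le408\,\varepsilon(n)$. By (D.1), epoch $n$ has expected regret $O(\varepsilon(n)L(n))$.

Round $T$ occurs no later than the end of epoch $n_T$. The quantity $\varepsilon(n)L(n)=n^{\kappa-1}B(n)+\sqrt n/\varepsilon(n)$ grows by a factor of at least $\sqrt2$ when $n$ doubles. The total expected regret is therefore $O(\varepsilon(n_T)L(n_T))$.

Finally, $L(1)=2$ and $L(2n)\le2^{5/2}L(n)$, so $L(n_T)\le2^{5/2}T$. The expected regret is $O(T\varepsilon(n_T))=O(\Phi(T))$. ∎
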